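# Damped Newton with Restarts Solves Most Square Gaussian Polynomial Systems of Bounded Degree in $O(\sqrt n)$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a square system of equality constraints, a line search SQP method with no bound on its direction reduces to the damped Newton method, which can stall near a singular Jacobian. We show that on typical polynomial systems the direction needs no modification. Consider $n$ independent Gaussian (Kostlan) homogeneous equations in $n+1$ real or complex unknowns, with degrees between $2$ and a fixed $D$, and let $n$ be large. We apply Newton's method on the unit sphere, with the lengths of the steps capped by a schedule fixed in advance. It reaches the region of quadratic convergence in $O_D(\sqrt n)$ iterations, with a probability bounded below independently of $n$. A bounded number of deterministic restarts gives any prescribed success probability less than one, and $\lfloor\log n\rfloor$ runs give probability $1-O(n^{-c})$.

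*Key words and phrases:* Equality constraints, Damped Newton method, Global convergence, Random polynomial systems.

*2020 Mathematics Subject Classification.* 65H10, 90C30, 65Y20, 60B20.

## 1. INTRODUCTION

Sequential quadratic programming (SQP) methods treat equality constraints $h(x)=0$ through the linearization
$$h'(x)d+h(x)=0. \tag{1.1}$$
This system may be inconsistent, and its solutions may be very long. Burke and Han [4] relax (1.1) and confine $d$ to a ball. Wan [18] relaxes it by its least squares residual and drops the ball, so that only the step length protects the iteration. His convergence theorem assumes that the penalty parameters are eventually constant.

When $h'(x)$ is square and nonsingular, Wan's direction is Newton's, whatever the objective and the inequality constraints are. A basic question behind [18] is therefore whether the Newton direction, controlled by a step length alone, leads from a remote point to a feasible one. For individual problems it need not: line search Newton iterations can converge to singular points that are not even stationary for $|h|^2$ [11, 5]. We study the question for typical problems in high dimension.

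Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, fix $D\ge2$, and let $2\le p_i\le D$. The system is
$$h_i(x)=p_i^{-1/2}\sum_{|\alpha|=p_i}\binom{p_i}{\alpha}^{1/2}\xi_{i\alpha}x^\alpha=0,\qquad i=1,\dots,n,\quad x\in\mathbb K^{n+1},\quad |x|=1, \tag{1.2}$$
where the $\xi_{i\alpha}$ are independent standard Gaussians over $\mathbb K$. This is the model of Smale's 17th problem [15]; the factors $p_i^{-1/2}$ affect neither the zeros nor the Newton direction. Following Shub [13], the Newton step solves (1.1) with $d\perp x$ and normalizes $x+d$. A point $y_0$ is an *approximate zero* if its Newton iterates satisfy $\angle(y_i,\zeta)\le 2^{1-2^i}\angle(y_0,\zeta)$ for some zero $\zeta$, where $\angle$ is the angle between lines.

Our main result, Theorem 4.5, concerns fixed $D$ and large $n$. One run of the damped Newton method, with step lengths in $(0,1]$, finds an approximate zero of (1.2) in $O(\sqrt n)$ iterations with probability at least a positive constant. Restarts make the failure probability as small as we wish. A run costs $O(\sqrt n)$ times the number of coefficients in arithmetic operations and square roots.

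Smale [14] analysed the damped Newton method for one random complex polynomial. Armentano and Shub [1] studied its path-following extension to complex systems. Their bound is polynomial in the Bézout number, which is exponential in $n$ for bounded degrees. The complex 17th problem was solved by other homotopy methods [2, 8], and Lairez [9] needs $O(n^4D^2)$ continuation steps on average. These results allow all degrees and bound an expectation. Ours has a much smaller iteration count, but it is for bounded degrees and holds in probability.

Over the reals, the closest work is that of Montanari and Subag [10]; see also [17]. For bounded degrees, their Hessian descent finds a zero in polynomial time if the number of unknowns exceeds the number of equations by order $\sqrt{n\log n}$. Theorem 4.5 needs no such surplus, and its algorithm uses only first derivatives.

The proof starts from an exact formula. Given the trajectory, the system is a Gaussian weighted by the product of the earlier Jacobian determinants. This weight acts on the current Jacobian as a drift of small operator norm, provided the iterates are well separated. The resulting estimates keep the iterates separated and make the residual decrease. Our iterates do not follow the Newton path, so the question of [1] about that path is not addressed.

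Several tools are borrowed. Conditioning an iteration on its past is familiar from Bolthausen [3], and the determinant weight is that of the Kac–Rice formula. The drift representation goes back to Föllmer [6]. Resolvents along characteristics are used as in [16], and distances between columns and hyperplanes as in [12]. The gain from normalization in our first phase is also the mechanism of [10].

## 2. ALGORITHM AND ITS VALIDITY

We write $\langle a,b\rangle=a^*b$ and $\beta=\dim_{\mathbb R}\mathbb K$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $^+$ is the pseudoinverse. Put $F_k=h(x_k)$ and $J_k=h'(x_k)|_{x_k^\perp}$.

**Step 0.** (Initialization) Let $\theta\in(0,1)$, $K_*\ge12$ and a number $\ell\le\log n$ of runs be given. Put $k_1=\lceil\sqrt n\rceil$ and
$$K_k=\frac n{k+2D}\ \ (k\le k_1),\qquad K_k=\max\{K_*,K_{k_1}-\theta(k-k_1)\}\ \ (k>k_1),\qquad \eta_k=\sqrt{K_k/n}.$$
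Let $k_2$ be the first index with $K_k=K_*$, and let $k_3=k_2+\lceil2\log_2\log n\rceil$. Take a unit vector $x_0$ not depending on $h$. Set $k:=0$.

**Step 1.** (Search direction) Compute $d_k=-J_k^{-1}F_k$.

**Step 2.** (Step length) Let $t_k=\min\{1,\eta_k/|d_k|\}$.

**Step 3.** (Update) Let $x_{k+1}=(x_k+t_kd_k)/|x_k+t_kd_k|$ and $k:=k+1$. If $k<k_3$, go to Step 1.

**Step 4.** (Termination check) If $|F_k|\le n^{-10}$ and $\|J_k^{-1}\|_F\le n^4$, return $x_k$. Otherwise, if $\ell$ runs have been made, stop. If not, use Gram–Schmidt to obtain a new unit vector $x_0$ orthogonal to all iterates so far, set $k:=0$, and go to Step 1.

Throughout, $C$ and $c$ are positive constants that depend only on $D$ and may change from line to line. Further dependence is shown by a subscript. We shall choose $\theta$ small in terms of $D$, and then $K_*$ large in terms of $\theta$. The dimension $n$ is large in terms of all constants.

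Let
$$\kappa_k=\min\{K_k,K_{k_1}\}\le\sqrt n,\qquad S_{j,k}=\sum_{i=j}^{k-1}\eta_i^2 .$$
For $0\le m\le k\le k_2$, the definition of the schedule gives
$$k_2-k\le C\kappa_k/\theta,\qquad nS_{k-m,k}\ge\max\{m\kappa_k,\ c\theta m^2\}, \tag{2.1}$$
$$|x_k-x_{k-m}|\le\sum_{i=k-m}^{k-1}\eta_i\le Cm\eta_k\quad\text{if } m\le2\kappa_k^{1/4}. \tag{2.2}$$

We now fix one run and number the iterates of earlier runs $x_{-\nu},\dots,x_{-1}$. Then $\nu+k_3+1\le\sqrt n\log^2n$. Let $V_k=\operatorname{span}\{x_j:j\le k\}$, with $V_{-1}=\{0\}$ in the first run, and let $P_k$ be the orthogonal projector onto $V_k^\perp$. Put
$$T_k=V_k\cap x_k^\perp,\qquad \rho_{j,k}=|P_jx_k|,\qquad e_k=P_{k-1}x_k/\rho_{k-1,k}.$$
Separation of the iterates is expressed by the condition
$$(A_k)\qquad \rho_{j,i}^2\ge\tfrac1{12}\min\{1,S_{j,i}\}\quad\text{for all }0\le j<i\le k .$$

Let $\omega_k$ be the list of all directions computed before $x_k$ is reached, including those of earlier runs. It determines the iterates up to $x_k$. Let $E_k$ be the linear space of systems satisfying
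$$h'(x_j)d_j+h(x_j)=0\quad\text{for every }d_j\text{ in }\omega_k. \tag{2.3}$$
A single form $\varphi$ is *admissible* if it satisfies (2.3) and vanishes on $V_{-1}$. The norm $\|\varphi\|$ is the Euclidean norm of its coefficients $\xi_\alpha$ in (1.2). This norm is invariant under isometries of $\mathbb K^{n+1}$. A product of at most $D$ unit linear forms has norm between $c$ and $C$.

**Lemma 2.1.** *Suppose that $x_{-\nu},\dots,x_k$ are linearly independent. Let $2\le p\le D$, $\gamma\perp x_k$ and $\gamma_0\in\mathbb K$. There is an admissible form $\varphi$ of degree $p$ with $\varphi(x_k)=\gamma_0$ and $\varphi'(x_k)w=\langle\gamma,w\rangle$ for all $w\perp x_k$. It can be chosen to satisfy either of the following bounds.*

1. *$\|\varphi\|\le C|\gamma|/\rho_{l,k}$, if $\gamma_0=0$, $-1\le l<k$, and $\gamma\perp x_j$ for $\max\{l,0\}\le j\le k$.*
2. *$\|\varphi\|\le C(|\gamma|/\eta_k+|\gamma_0|/\eta_k^2)$, if $(A_k)$ holds.*

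*Proof.* In case 1 take
$$\varphi(x)=\langle\gamma,x\rangle\langle P_lx_k,x\rangle\langle x_k,x\rangle^{p-2}/\rho_{l,k}^2 .$$
It vanishes on $V_l$ and on the span of the $x_j$ with $j\ge\max\{l,0\}$. Hence it vanishes on the plane of every step, and is admissible. For $k=0$, this case and the form $\langle x_0,x\rangle^p$ prove the lemma.

Let $k\ge1$, $t=t_{k-1}$ and $\delta=t|d_{k-1}|$. Write $x_{k-1}=(x_k+\delta f)/\sqrt{1+\delta^2}$ with a unit vector $f\perp x_k$. Define $b$ by
$$1+b=\frac{1+\delta^2}{2-t-(p-2)\delta^2}.$$
The denominator is at least $1/2$. Choose linear forms $\lambda_1,\lambda_2$ in the span of $\langle e_{k-1},\cdot\rangle$ and $\langle e_k,\cdot\rangle$ with
$$\lambda_1(x_k)=0,\quad\lambda_1(f)=1,\quad\lambda_2(x_k)=\delta,\quad\lambda_2(f)=b.$$
The form $\varphi_1=\delta^{-1}\lambda_1\lambda_2\langle x_k,\cdot\rangle^{p-2}$ vanishes to second order on $V_{k-2}$. Since $d_{k-1}=(\delta/t)(\delta x_k-f)/\sqrt{1+\delta^2}$, its remaining condition in (2.3) reads
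$$\delta^2\bigl(1+(p-2)(1+b)\bigr)-(1+2b)+t(1+b)=0,$$
which is the definition of $b$. At $x_k$, the form $\varphi_1$ has value $0$ and derivative $\langle f+\alpha,\cdot\rangle$ with $\alpha\perp x_k,x_{k-1}$. Together with case 1 for $l=k-1$, it therefore realizes every $\gamma$. Finally, $\langle e_k,x\rangle^2\langle x_k,x\rangle^{p-2}/\rho_{k-1,k}^2$ is admissible and has value $1$. Its tangential derivative has norm at most $2/\rho_{k-1,k}$ and can be cancelled by the preceding forms.

Under $(A_k)$, the numbers $\delta$, $\rho_{k-1,k}$ and $\rho_{k-2,k-1}$ are at least $\eta_{k-1}/4$. The values of $\lambda_1,\lambda_2$ at $x_{k-1}$ and at $x_k-x_{k-1}$ are $O(\eta_{k-1})$, and $|x_k-x_{k-1}|\le\eta_{k-1}$. Solving successively for their two coefficients shows that $\lambda_1,\lambda_2$ have bounded norms. This gives bound 2. □

The next lemma shows that the algorithm is well defined and describes what the trajectory reveals about $h$.

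**Lemma 2.2.** *Almost surely, every $J_k$ is invertible and the iterates are linearly independent. Given $\omega_k$, the law of $h$ has density proportional to*
$$W_k(h)=\prod_{d_j\text{ in }\omega_k}|\det J_j|^\beta$$
*with respect to the standard Gaussian measure on $E_k$.*

*Proof.* We use induction; a restart adds no information. Given $\omega_k$, the map $h\mapsto(F_k,J_k)$ on $E_k$ is onto by Lemma 2.1. Thus $(F_k,J_k)$ has a density, so almost surely $J_k$ is invertible and $d_k\notin V_k$. Complete $(F_k,J_k)$ to linear coordinates on $E_k$, and substitute $F_k=-J_kd_k$. The Jacobian of this substitution is $|\det J_k|^\beta$. For fixed $d_k$, the other variables are linear coordinates on $E_{k+1}$. This proves the formula for $k+1$. □

**Lemma 2.3.** *Let $\mathbb P_0$ be a Gaussian measure on a finite-dimensional real space. Let the probability $\mathbb P_1$ have density proportional to $|Q|$ with respect to $\mathbb P_0$, where $Q$ is a polynomial of degree at most $m$, $m\ge1$. Then*
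$$\mathbb P_1(\mathcal A)\le3^m\,\mathbb P_0(\mathcal A)^{1/2}$$
*for every event $\mathcal A$. In particular, $\mathbb E_1|\zeta|\le C\sqrt m$ if $\zeta$ is standard Gaussian under $\mathbb P_0$.*

*Proof.* Gaussian hypercontractivity [7, Chapter 5] gives $\|Q\|_4\le3^{m/2}\|Q\|_2$. With $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$, this yields $\|Q\|_2\le3^m\|Q\|_1$. Apply the Cauchy–Schwarz inequality, and integrate the resulting tail bound for $\zeta$. □

**Remark 2.4.** Add $\xi_i\varphi_i$ to each $h_i$, where $\varphi_i$ depends only on $p_i$. Then each $J_j$ changes by a sum of at most $D$ matrices, each a column linear in $\xi$ times a fixed row. Hence $W_k$ is the modulus of a real polynomial in $\xi$ of degree at most $2D\sqrt n\log^2n$.

Up to scaling, the equations of a given degree are contractions of a tensor with independent Gaussian entries. By the usual net bound for the norm of such a tensor (compare [10, Lemma 2.1]), the event
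$$\mathcal U=\bigl\{|h(x)|+\|h'(x)\|+\|h''(x)\|\le C\sqrt n\ \text{ for }|x|\le2\bigr\}$$
has probability at least $1-\exp(-n)$.

**Lemma 2.5.** *On $\mathcal U$, a point returned in Step 4 is an approximate zero.*

*Proof.* Within distance $n^{-5}$ of that point, the tangential Jacobian has an inverse of norm at most $2n^4$. A Newton step $y\mapsto y^+$ there has length at most $2n^4|h(y)|$, and $|h(y^+)|\le Cn^{8.5}|h(y)|^2$. The iterates therefore stay within $Cn^{-6}$ of the point and converge to a zero $\zeta$. Expanding $h(\zeta/\langle y,\zeta\rangle)=0$ at $y$ gives $\angle(y^+,\zeta)\le Cn^{4.5}\angle(y,\zeta)^2$, which implies the claim. □

## 3. ESTIMATES FOR THE SEARCH DIRECTION

We use the $\sigma$-fields
$$\mathcal F_k=\sigma(\omega_k,h|_{V_{-1}})\subset\mathcal G_k=\sigma(\omega_k,h|_{V_k}).$$
Fix $k$ and let $N=\dim V_k^\perp\ge n/2$. Define the $\mathcal G_k$-measurable map
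$$\hat J:T_k\times\mathbb K\to\mathbb K^n,\qquad\hat J(w,\mu)=J_kw+\mu\sqrt nF_k .$$
It is injective by Lemma 2.2. Its range $Y$ has codimension $N-1$.

Let $X=h'(x_k)|_{V_k^\perp}$, and let $A$ be $X$ followed by projection onto $Y^\perp$. Since $J_k$ is invertible, the kernel of $A$ is spanned by one unit vector $e$. Then
$$z=Xe\in Y,\qquad(w',\mu)=-\hat J^+z,\qquad d_k=\frac{e+w'}{\mu\sqrt n}. \tag{3.1}$$
For $(\gamma,\gamma_0)\in T_k\times\mathbb K$, put
$$\|(\gamma,\gamma_0)\|_*=\sup\{|\langle\gamma,w\rangle+\gamma_0\mu|:\ |\hat J(w,\mu)|\le1\}.$$
If $(\gamma,\gamma_0)$ is $\mathcal G_k$-measurable, there is a $\mathcal G_k$-measurable unit vector $y\in Y$ such that
$$|\langle\gamma,w'\rangle+\gamma_0\mu|=\|(\gamma,\gamma_0)\|_*\,|\langle y,z\rangle|. \tag{3.2}$$
We estimate the two factors in turn.

**Lemma 3.1.** *Let $(\gamma,\gamma_0)\in T_k\times\mathbb K$ be $\mathcal F_k$-measurable. In cases 1 and 2 of Lemma 2.1, respectively,*
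$$\|(\gamma,0)\|_*\le\frac{C|\gamma|}{\sqrt n\,\rho_{l,k}},\qquad\|(\gamma,\gamma_0)\|_*\le C\Bigl(\frac{|\gamma|}{\sqrt{K_k}}+\frac{|\gamma_0|}{K_k}\Bigr), \tag{3.3}$$
*with probability at least $1-\exp(-n)$ given $\mathcal F_k$. If $k\le k_2$ and $(A_k)$ holds, then with conditional probability at least $1-n\exp(-n)$,*
$$\|\hat J^+\|_F\le\kappa_k^{-9/20}. \tag{3.4}$$

*Proof.* Take the forms $\varphi_i$ of Lemma 2.1 for $(\gamma,\gamma_0/\sqrt n)$, and let $\Phi$ bound their norms. Write $h_i=h_i^0+\xi_i\varphi_i$ with $h_i^0\perp\varphi_i$, and condition on $h^0$. Without the weight $W_k$, the $\xi_i$ are independent Gaussians of variance at least $\Phi^{-2}$.

The image under $\hat J$ of the affine hyperplane $\langle\gamma,w\rangle+\gamma_0\mu=1$ is the translate by $\xi$ of a fixed affine space of codimension at least $N$. Its distance from $0$ is $1/\|(\gamma,\gamma_0)\|_*$. The Gaussian probability that this distance is at most $\delta\sqrt n/\Phi$ is at most $(C\delta)^{n/2}$ for small $\delta$. Lemma 2.3 and Remark 2.4, with a small constant $\delta$, give (3.3).

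The number $\|\hat J^+\|_F^2$ is the sum of $\|\cdot\|_*^2$ over an orthonormal basis. Use $(0,1)$ and the basis of $T_k$ obtained by applying Gram–Schmidt to $x_k,x_{k-1},\dots$. The vector obtained from $x_{l-1}$ is orthogonal to $x_l,\dots,x_k$. Apply the second bound of (3.3) to $(0,1)$ and to the first basis vector, and the first bound to the others. By $(A_k)$ and (2.1),
$$\|\hat J^+\|_F^2\le\frac C{K_k}+\sum_{m=1}^k\frac C{nS_{k-m,k}}+\frac{C(\nu+k)}n\le C_\theta\frac{\log^2\kappa_k}{\kappa_k}.$$
This gives (3.4) for large $K_*$. □

For the second factor in (3.2), we need few of the earlier spaces to be close to $x_k$. For an integer $1\le j\le\log n$, consider the condition
$$(B_j)\qquad\#\{l<k:\ n\rho_{l,k}^2<u\}\le j+u^{3/5}\quad\text{for all }u>0 .$$
For $k\le k_2$, condition $(A_k)$ implies $(B_1)$ in the stronger form
$$\#\{l<k:\ n\rho_{l,k}^2<4u\}\le u^{3/5}. \tag{3.5}$$
Indeed, if $4u\ge n/(24D)$, then $\nu+k\le u^{3/5}$. Otherwise only indices $l\ge0$ are counted. If there are $m$ of them, (2.1) gives
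$$48u\ge nS_{k-m,k}\ge(mK_*)^{1/3}(c\theta m^2)^{2/3}\ge48m^{5/3}$$
for large $K_*$.

For the rest of this section, we assume $(B_j)$, and all probabilities are conditional on $\mathcal G_k$. The points $N-2^i>0$, $i\ge0$, divide $[0,N]$ into intervals, which we call *windows*.

**Lemma 3.2.** *On an extension of the probability space there is a process $\mathbf X_\tau=B_\tau+\int_0^\tau\Delta$, $0\le\tau\le N$, with $\mathbf X_N=\sqrt NX$. Here $B$ is a standard $n\times N$ matrix Brownian motion and $\Delta$ is adapted. On the window $I$ with left endpoint $N-u$,*
$$\int_I\|\Delta_\tau\|\,d\tau\le C(\sqrt{ju}+u^{4/5}). \tag{3.6}$$
*Moreover, let $f$ be a unit vector determined by $\mathbf X_{N-1}$, and let $y$ be a unit vector determined by $\mathbf X_{N-1}$ and $\mathbf X_N|_{f^\perp}$. Then*
$$\mathbb P(|\langle y,\mathbf X_Nf\rangle|\le\varepsilon)\le C^j\sqrt\varepsilon. \tag{3.7}$$

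*Proof.* First omit the weight $W_k$. The conditions (2.3) involve only $h|_{V_k}$. Hence the entries of the matrix field $x\mapsto h'(x)|_{V_k^\perp}$, $x\in V_k$, are independent centered Gaussian fields, with covariance $\langle x',x\rangle^{p_i-1}$ in row $i$. Let $\mathcal X_l$ be the restriction of this field to $V_l$. Given $\mathcal X_l$, an entry of $X$ has variance
$$1-(1-\rho_{l,k}^2)^{p_i-1}\ge\rho_{l,k}^2 .$$

The conditional expectations of an entry of $\sqrt NX$ given $\mathcal X_l$, $l\le k$, have independent Gaussian increments. Join them by independent bridges into a Brownian motion on $[0,N]$. Then keep only the values at the endpoints of the windows, and join these by new independent bridges. We obtain a matrix Brownian motion $\mathbf X$. Its increments after an endpoint $N-u$ are independent of its past and of all $\mathcal X_l$ with $N\rho_{l,k}^2\ge u$.

Now restore the weight. It does not involve the new bridges. Hence, in its own filtration, $\mathbf X$ is a Brownian motion with drift
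$$\Delta_\tau=\frac{\mathbb E[\mathbf X_b-\mathbf X_\tau\mid\mathbf X_{\le\tau}]}{b-\tau}$$
on the window $[N-u,b]$.

Fix unit vectors $f$ and $y$. Condition further on all $\mathcal X_l$ with $N\rho_{l,k}^2\ge u$, and on all columns of the field orthogonal to $f$. Without the weight, $\langle y,(\mathbf X_b-\mathbf X_\tau)f\rangle$ is still a centered Gaussian of variance $b-\tau$. The determinants $\det J_l$ with $N\rho_{l,k}^2\ge u$ are now constant. Each other determinant has only one random column, so it is affine in the remaining variables. There are at most $m=j+(2u)^{3/5}$ of these.

Lemma 2.3 and averaging give $|\langle y,\Delta_\tau f\rangle|\le C\sqrt{m/(b-\tau)}$. Taking $f,y$ in countable dense sets gives the same bound for $\|\Delta_\tau\|$, and (3.6) follows. The same conditioning at $\tau=N-1$, with the first assertion of Lemma 2.3, gives (3.7). □

Fix a $\mathcal G_k$-measurable unit vector $y\in Y$. Let $H$ and $M_\tau$ be $X$ and $\mathbf X_\tau$ followed by projection onto $Y^\perp\oplus\mathbb Ky$. These are $N\times N$ matrices, and $M_N=\sqrt NH$. For a fixed positive semidefinite $E$ of trace one, put
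$$R=(M_\tau M_\tau^*+s^2)^{-1},\qquad G_E(\tau,s)=Ns\operatorname{tr}(ER),\qquad G=G_{I/N}.$$
For an integer $1\le L\le N$, define $a_L\in(1,2)$ by $N(a_L-1/a_L)=L$, and let
$$s_L(\tau)=Na_L-\tau/a_L=L+(N-\tau)/a_L .$$

**Lemma 3.3.** *If $Cj^2\le L\le N/2$, then with probability at least $1-C\exp(-c\sqrt L)$,*
$$\bigl|\log\bigl(a_LG_E(\tau,s_L(\tau))\bigr)\bigr|\le CL^{-1/5}\quad\text{for all }\tau\in[0,N].$$

*Proof.* Let $\mathcal L$ be the generator of matrix Brownian motion. Expanding the inverse to second order gives
$$\mathcal LR=(\operatorname{tr}R)(R-2s^2R^2)+(4-2\beta)(R^2-s^2R^3).$$
Since $\partial_s(sR)=R-2s^2R^2$, we have $\mathcal LG_E=G\,\partial_sG_E+O(G_E/s^2)$. The gradient of $G_E$ in $M$ is $-2NsRERM$. Its nuclear norm is at most
$$2Ns\|RE^{1/2}\|_F\|E^{1/2}RM\|_F\le2G_E/s .$$
Also $|\partial_s\log G_E|\le1/s$ and $|\partial_s^2\log G_E|\le C/s^2$.

Along $s=s_L(\tau)$, the process $\log(a_LG_E)$ starts at $0$. Itô's formula gives
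$$\log(a_LG_E)=\int_0^\tau(G-1/a_L)\,\partial_s\log G_E+O\Bigl(\int_0^\tau\bigl(s^{-2}+\|\Delta\|/s\bigr)\Bigr)+\mathfrak m_\tau, \tag{3.8}$$
where the martingale $\mathfrak m$ has quadratic variation at most $C/s_L(\tau)$.

On the window with left endpoint $N-u$ we have $s\ge c(L+u)$. Summing (3.6) and using $L\ge j^2$, we see that the middle term of (3.8) is $O(s_L(\tau)^{-1/5})$. Apply the exponential martingale inequality on dyadic ranges of $s$. It gives $|\mathfrak m_\tau|\le s_L(\tau)^{-1/5}$ for all $\tau$, except with probability $C\exp(-cL^{3/5})$. By a union bound, we may assume this for $(E,L)$ and for all $(I/N,L')$ with $L\le L'\le N$.

Put $g_{L'}(\tau)=\log(a_{L'}G(\tau,s_{L'}(\tau)))$. Stop at the first time that $|g_{L'}|=s_{L'}^{-1/10}$ for some $L'\in[L,N]$. At a fixed time, consecutive points $s_{L'}$ are between $1/2$ and $1$ apart, and consecutive values of $\log a_{L'}$ differ by at most $1/N$. Before the stopping time, compare $\log G$ at one such point $s$ with its value at another at distance of order $s^{19/20}$. Taylor's formula yields
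$$|\partial_s\log G|\le C(N^{-1}+s^{-21/20}).$$
The right side has a bounded integral in time, and $|G-1/a_{L'}|\le2|g_{L'}|$. Gronwall's inequality in (3.8) therefore gives $|g_{L'}|\le Cs_{L'}^{-1/5}$. Since $L$ is large, the stopping time is never reached.

For the given $E$, the first integrand in (3.8) is now $O(s^{-6/5})$. The lemma follows. □

For $y,y'\in Y$, define the Hermitian form
$$Z_L(y,y')=L^2\,y^*X(NA^*A+L^2)^{-1}X^*y' .$$

**Lemma 3.4.** *For $q\ge2$ and integers $Cj^2\le L\le\sqrt N$,*
$$\mathbb E|Z_L(y,y)-L|^q\le C_qL^{4q/5},\qquad\mathbb E|\langle y,z\rangle|^q\le C_qj^q. \tag{3.9}$$
*For $\varepsilon\ge1/N$,*
$$\mathbb P(|\langle y,z\rangle|\le\varepsilon)+\mathbb P(\sqrt N\sigma_{\min}(H)\le\varepsilon)\le C^j\varepsilon^{1/5}. \tag{3.10}$$

*Proof.* The Schur complement formula gives
$$Z_L(y,y)=L/G_{yy^*}(N,L)-L^2/N .$$
On the event of Lemma 3.3 this equals $L/a_L+O(L^{4/5})$, and $L/a_L=L+O(1)$ for $L\le\sqrt N$. Off that event, use the monotonicity of $Z_L(y,y)$ in $L$, and apply the lemma at $2L,4L,\dots$ up to $N/2$. All these applications fail with probability at most $C\exp(-c\sqrt N)$. In that case use $Z_L(y,y)\le|X^*y|^2$, whose moments are polynomially bounded in $N$ by (3.6). This proves the first bound in (3.9). The second follows from $|\langle y,z\rangle|^2\le Z_L(y,y)$ with $L=\lceil Cj^2\rceil$.

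For (3.10), take $L=\lceil\varepsilon^{-1/7}\rceil$. We may assume $L\ge Cj^2$ and $\varepsilon\le1/2$, since otherwise the probability bounds below are trivial. Put $s=s_L(N-1)$. Outside an event of probability $C\exp(-c\sqrt L)$, we have $G(N-1,s)\le2$.

Let $\Omega$ be spanned by the right singular vectors of $M_{N-1}$ with singular values at most $s$. Then $\dim\Omega\le4s$. Let $\Theta$ be $s^2$ times the projector onto $\Omega$. For $\tau\ge N-1$, put
$$\tilde R=(M_\tau^*M_\tau+\Theta)^{-1},\qquad\phi=\operatorname{tr}\tilde R .$$
Initially $\phi\le4/s$. A second order expansion gives
$$\mathcal L\phi=-(N-\operatorname{tr}M\tilde RM^*)\operatorname{tr}\tilde R^2+\phi\operatorname{tr}M\tilde R^2M^*+(4-2\beta)\operatorname{tr}M\tilde R^3M^*\le3\phi^2 .$$
The gradient $-2M\tilde R^2$ has nuclear norm at most $2\phi^{3/2}$. Thus $\phi^{-1/2}$ starts at or above $\sqrt L/2$. Until it reaches $1$, its drift is at least $-3/2-\|\Delta\|$ and its quadratic variation grows at rate at most $1$. By (3.6), it reaches $1$ by time $N$ with probability at most $2\exp(-cL)$. Otherwise $M_N^*M_N+\Theta\succeq I$.

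Suppose also that $|M_Nv|\le\varepsilon$ for a unit vector $v$. Then the component of $v$ in $\Omega$ has norm at least $c/L$. Hence $|\langle f,v\rangle|\ge cL^{-3/2}$ for some $f$ in a fixed orthonormal basis of $\Omega$. The distance of $M_Nf$ from $M_N(f^\perp)$ is then at most $CL^{3/2}\varepsilon$. By (3.7) and a union bound,
$$\mathbb P(\sigma_{\min}(M_N)\le\varepsilon)\le C^jL^{7/4}\sqrt\varepsilon+C\exp(-c\sqrt L)\le C^j\varepsilon^{1/4}.$$

Finally, $He=\langle y,z\rangle y$. If $\sigma_{\min}(M_N)>\varepsilon$ and the event of Lemma 3.3 holds for $yy^*$, then
$$|\langle y,z\rangle|^{-2}=N|M_N^{-1}y|^2\le(1+L^2/\varepsilon^2)\,G_{yy^*}(N,L)/L\le CL/\varepsilon^2 .$$
So $\mathbb P(|\langle y,z\rangle|\le c\varepsilon^{15/14})\le C^j\varepsilon^{1/4}$, and (3.10) follows. □

By (3.9) and Minkowski's inequality, every $\mathcal G_k$-measurable linear map $\Psi$ on $Y$ satisfies
$$(\mathbb E|\Psi z|^q)^{1/q}\le C_q\,j\,\|\Psi\|_F. \tag{3.11}$$

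## 4. GLOBAL CONVERGENCE

In Lemmas 4.1–4.4, probabilities are conditional on $\mathcal F_0$, the information from earlier runs. We assume that
$$\mathbb P(\mathcal U^c\mid\mathcal F_0)\le\exp(-n/2). \tag{4.1}$$
By Markov's inequality, this fails with probability at most $\exp(-n/2)$.

Let $v_i=d_i/|d_i|$, and let $w_i$ be its projection onto $V_i$. By (3.1), $w_i$ is $w'$ times a scalar of modulus at most one. Let $\mathcal R_k\in\mathcal F_k$ be the event that, for all $0\le i<k$,
$$|d_i|\ge\eta_i,\qquad|w_i|\le\kappa_i^{-3/8}, \tag{4.2}$$
$$|\langle P_jx_i,w_i\rangle|\le\frac{\eta_i}{10}+\kappa_j^{1/16}\kappa_i^{-5/8}\max_{l\le i}\rho_{j,l}\qquad(0\le j<i). \tag{4.3}$$

**Lemma 4.1.** *For $k\le k_2$, the event $\mathcal R_k$ implies $(A_k)$. Moreover, $\mathbb P(\mathcal R_{k_2})\ge9/10$.*

*Proof.* We first note that
$$\sum_{i=j}^{k-1}\eta_i\kappa_i^{-5/8}\le C_\theta\kappa_j^{-1/8}\sqrt{S_{j,k}}. \tag{4.4}$$
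For the terms with $\kappa_i\ge\kappa_j/2$, use Cauchy–Schwarz and (2.1). The other terms sum to at most $C_\theta\kappa_j^{7/8}/\sqrt n$. If there are any, then $k-j\ge\kappa_j/2$, so $nS_{j,k}\ge c\theta\kappa_j^2$. This proves (4.4). Choose $K_*$ so that $C_\theta K_*^{-1/16}\le1/100$.

On $\mathcal R_k$, for $j\le i<k$,
$$(1+\eta_i^2)\rho_{j,i+1}^2=\rho_{j,i}^2+2\eta_i\operatorname{Re}\langle P_jx_i,w_i\rangle+\eta_i^2|P_jv_i|^2,\qquad0.9\le|P_jv_i|^2\le1 .$$
Suppose that $S=S_{j,k}\le1$, and put $\bar\rho=\max_{i\le k}\rho_{j,i}$. Summation with (4.3) and (4.4) gives $\bar\rho^2\le1.2S+0.02\bar\rho\sqrt S$, so $\bar\rho\le2\sqrt S$. Since $\prod_{i=j}^{k-1}(1+\eta_i^2)\le3$, it also gives
$$3\rho_{j,k}^2\ge0.7S-0.06\bar\rho\sqrt S\ge S/2 .$$
If $S_{j,k}>1$, choose $j'>j$ with $1/2\le S_{j',k}\le1$, and use $\rho_{j,k}\ge\rho_{j',k}$. The same argument applies at every smaller $k$, so $(A_k)$ holds.

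Now assume $\mathcal R_i$. Then Section 3 applies at $x_i$, with condition $(B_1)$. Below we discard the exceptional events of Lemma 3.1, whose total probability is $o(1)$. By (3.4) and (3.11), the $L^q$ norm of $w'$ is at most $C_q\kappa_i^{-9/20}$. By (3.2), (3.3) and (3.9), that of $\mu$ is at most $C_q/K_i$. Since $\eta_i/|d_i|\le\sqrt{K_i}|\mu|$, condition (4.2) fails with probability at most $C_q\kappa_i^{-q/16}$.

To treat (4.3) when (4.2) holds, put $b=\lceil\kappa_i^{1/4}\rceil$ and $l=i-b$. If $j\ge l$, then by (2.2) the left side of (4.3) is at most $Cb\eta_i\kappa_i^{-3/8}\le\eta_i/10$.

If $j<l$, put
$$\gamma_1=P_jx_l-\rho_{j,l}^2x_l\in T_l,\qquad|\gamma_1|\le\rho_{j,l}.$$
Since $w_i\perp x_i$, replacing $P_jx_i$ by $\gamma_1$ changes the inner product by at most $2|x_i-x_l||w_i|\le\eta_i/10$. Write $\gamma_1=\gamma_2+\gamma$, where $\gamma_2$ is the projection onto
$$\operatorname{span}\{x_l,\dots,x_i\}=\operatorname{span}\{x_l,v_l,\dots,v_{i-1}\}.$$
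The second spanning system differs from the orthogonal system $x_l,P_lv_l,\dots,P_{i-1}v_{i-1}$ by at most $\sqrt b\,\kappa_i^{-3/8}$ in Frobenius norm. Its least singular value is therefore at least $1/2$. Also $\langle\gamma_1,x_l\rangle=0$, and $\langle\gamma_1,v_m\rangle=\langle\gamma_1,w_m\rangle$ for $m\ge l$. Hence
$$|\gamma_2|\le2\sqrt b\,\kappa_i^{-3/8}|\gamma_1|,\qquad|\langle\gamma_2,w_i\rangle|\le3\kappa_i^{-5/8}|\gamma_1| .$$
The vector $\gamma$ is $\mathcal F_i$-measurable and orthogonal to $x_l,\dots,x_i$. By (3.3),
$$\|(\gamma,0)\|_*\le C|\gamma|(b\kappa_i)^{-1/2}\le C\kappa_i^{-5/8}|\gamma_1| .$$
Thus (3.2) and (3.9) show that (4.3) fails with probability at most $C_q\kappa_j^{-q/16}$.

Take $q=64$ and sum over $j\le i<k_2$. By (2.1), the total is at most $C_\theta\sum_j\kappa_j^{-3}\le C_\theta K_*^{-2}$. This is less than $1/20$ for large $K_*$. □

Next we show that the residual decreases to order $n^{-1/2}$. Put $r_k=\sqrt n|F_k|$.

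**Lemma 4.2.** *There is a constant $C_1$, depending on $D$, $\theta$ and $K_*$, such that $\mathbb P(\mathcal R_{k_2},\ r_{k_2}\le C_1)\ge3/4$.*

*Proof.* Consider one step on $\mathcal R_{k+1}$, and omit the index $k$. We have $h(x+\eta v)=(1-t)F+Q$, where $Q$ is the Taylor remainder. With $u=v-w$ and $x'=x+\eta w$, split $Q=Q_0+Q_1+Q_2$ as follows:
$$\begin{aligned}Q_0&=h(x')-h(x)-\eta h'(x)w,\\ Q_1&=\eta\bigl(h'(x')-h'(x)\bigr)u,\\ Q_2&=h(x'+\eta u)-h(x')-\eta h'(x')u.\end{aligned}$$
On $\mathcal U$, we have $|Q|\le C\sqrt n\eta^2$ and $|Q_0|\le C\sqrt n\eta^2|w|^2$.

Condition on $\omega_{k+1}$ and $h|_{V_k}$, and use orthonormal coordinates that include the directions of $x$, $w$ and $u$. The last equation in (2.3) fixes only the coefficient of $\langle u,\cdot\rangle\langle x,\cdot\rangle^{p_i-1}$, which occurs in neither $Q_1$ nor $Q_2$. Without the weight, the coordinates of $Q_1$ are therefore independent centered Gaussians with standard deviation at most $C\eta^2|w|$. The same holds for $Q_2$ with $C\eta^2$. The weight $W_{k+1}$ does not depend on the coefficients in $Q_2$, since their monomials vanish to second order on $V_k$.

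Let $\hat F=F/|F|$. Lemma 2.3 and Remark 2.4 for $Q_1$, and the Gaussian tail bound for $Q_2$, give
$$|\langle\hat F,Q_1+Q_2\rangle|\le C\eta^2\bigl(|w|n^{1/4}+1\bigr)\log n$$
except with probability $n^{-2}$. As $|w|\le\kappa^{-3/8}$ and $\kappa\le\sqrt n$, we obtain $|\langle\hat F,Q\rangle|\le C\sqrt n\eta^2\kappa^{-3/4}$.

Since $p_i\ge2$, normalization divides each equation by at least $1+\eta^2$. Thus on $\mathcal R_{k_2}$, outside an event of probability $o(1)$, all $k<k_2$ satisfy
$$(1+\eta_k^2)^2r_{k+1}^2\le(1-t_k)r_k^2+CK_k\kappa_k^{-3/4}r_k+CK_k^2,\qquad r_{k+1}\le r_k+CK_k. \tag{4.5}$$

For $k<k_1$ we have $1+\eta_k^2=K_k/K_{k+1}$. Hence
$$(r_{k+1}/K_{k+1})^2\le(1+K_{k_1}^{-3/2})(r_k/K_k)^2+C .$$
Since $r_0\le CK_0$ on $\mathcal U$, it follows that $r_{k_1}\le CK_{k_1}^{3/2}$.

For $k\ge k_1$, write $t_kr_k=\sqrt{K_k}\,\sigma_k$ with $\sigma_k=|F_k|/|d_k|$. We have $\|(0,1)\|_*\ge1/r_k$. So (3.1) and (3.2) give $\sigma_k\ge|\langle y,z\rangle|/2$ on $\mathcal R_{k+1}$, for a $\mathcal G_k$-measurable unit vector $y$.

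Let $I_k$ be the indicator of the event that $|\langle y,z\rangle|\ge2\sigma_*$ or that $\mathcal R_k$ fails. It is $\mathcal G_{k+1}$-measurable. By (3.10), we can choose $\sigma_*>0$, depending only on $D$, so that $\mathbb E[I_k\mid\mathcal G_k]\ge1/2$. The sequence $K_k$ is positive and affine on $[k_1,k_2)$. Azuma's inequality therefore shows that
$$\sum_{i<k<k_2}\sqrt{K_k}\,I_k\ge\frac14\sum_{i<k<k_2}\sqrt{K_k} \tag{4.6}$$
fails with probability at most $C\exp(-c(k_2-i))$. For a constant $m_0\ge2$, it thus holds for all $k_1\le i<k_2-m_0$ with probability at least $19/20$.

Choose $\Gamma$, depending only on $D$, so large that $r_{k_1}\le\Gamma K_{k_1}^{3/2}$ and that, for large $K_*$, (4.5) gives
$$r_{k+1}\le r_k-\sqrt{K_k}\,(\sigma_k/2-\sigma_*/16)\quad\text{whenever }k\ge k_1,\ r_k>\Gamma K_k^{3/2}.$$
Let $i$ be the last index in $[k_1,k_2]$ with $r_i\le\Gamma K_i^{3/2}$. If $i\ge k_2-m_0$, the second inequality in (4.5) bounds $r_{k_2}$ by a constant. Otherwise (4.6) gives
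$$r_{k_2}\le(\Gamma+C)K_i^{3/2}-\frac{\sigma_*}{16}\sum_{i<k<k_2}\sqrt{K_k},$$
while the schedule satisfies
$$K_i^{3/2}\le K_*^{3/2}+5\theta\sum_{i<k<k_2}\sqrt{K_k}.$$
We fix $\theta\le\sigma_*/(80(\Gamma+C))$, which depends only on $D$. Then $r_{k_2}\le(\Gamma+C)K_*^{3/2}$. □

From now on $\theta$ and $K_*$ are fixed. The next lemma shows that, with a probability that does not tend to zero, the direction at $x_{k_2}$ is much shorter than $n^{-1/2}$.

**Lemma 4.3.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$,*
$$\mathbb P(\mathcal R_{k_2},\ \sqrt n|d_{k_2}|\le\varepsilon)\ge c_\varepsilon .$$

*Proof.* Let $k=k_2$ and $\delta=\min\{\varepsilon/6,1/12\}$. With probability at least $2/3$, the event $\mathcal R_k$ holds, $r_k\le C_1$, and $\|\hat J^+\|_F\le1$. We first condition on $\mathcal G_k$ and assume these three properties. Note that $\rho=\rho_{k-1,k}\ge n^{-1/2}$.

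*A short approximate solution of (1.1).* For a large constant $L$, put
$$e'=L^2(NA^*A+L^2)^{-1}X^*\hat F .$$
Then $|e'|^2\le Z_L(\hat F,\hat F)$ and $|Ae'|^2\le L^2Z_L(\hat F,\hat F)/N$. Write $Xe'=L\hat F+\zeta+Ae'$ with $\zeta\in Y$. For each $\mathcal G_k$-measurable unit $y\in Y$,
$$\langle y,\zeta\rangle=Z_L(y,\hat F)-L\langle y,\hat F\rangle .$$
By (3.9) and polarization, this has second moment at most $CL^{8/5}$. Hence so does $(w'',\mu'')=\hat J^+\zeta$. The vector
$$\tilde d=-\frac{|F_k|(e'-w'')}{L+\mu''r_k}\qquad\text{satisfies}\qquad J_k\tilde d+F_k=-\frac{|F_k|Ae'}{L+\mu''r_k}.$$
Choose $L$ large in terms of $C_1$ and $\delta$. With probability at least $9/10$,
$$\sqrt n|\tilde d|\le CC_1L^{-1/5}\le\delta/2,\qquad|J_k\tilde d+F_k|\le CC_1\sqrt L/n. \tag{4.7}$$

*A Gaussian description of $d_k$.* Write
$$h_i=h_i^0+g_i\langle e_k,x\rangle^2\langle x_k,x\rangle^{p_i-2},$$
with $h_i^0$ orthogonal to the displayed form. These forms vanish to second order on $V_{k-1}$, so they affect neither (2.3) nor $W_k$. Given $\mathcal F_k$ and $h^0$, the $g_i$ are thus independent centered Gaussians with variances in $[c,C]$.

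We have $F_k=h^0(x_k)+\rho^2g$, and the map $\tilde J=J_k-2F_k\langle e_k,\cdot\rangle/\rho$ on $x_k^\perp$ does not depend on $g$. For $d\perp x_k$, put
$$\Pi(d)=\frac d{1+2\langle e_k,d\rangle/\rho},\qquad\text{so that}\qquad\tilde J\,\Pi(d)+F_k=\frac{J_kd+F_k}{1+2\langle e_k,d\rangle/\rho}. \tag{4.8}$$
The map $\tilde J$ is almost surely invertible, because $(F_k,J_k)$ has a density. Therefore
$$U(g):=\sqrt n\,\Pi(d_k)=-\sqrt n\,\tilde J^{-1}F_k$$
is an affine function of $g$. By (4.7) and (4.8), $\sqrt n\,\Pi(\tilde d)=U(g+\xi)$ for a vector $\xi$ of bounded norm, and $|U(g+\xi)|\le\delta$.

By (3.1),
$$\Pi(d_k)=\frac{e+w'}{\mu\sqrt n+2\langle e_k,w'\rangle/\rho}.$$
The denominator is a linear functional of $(w',\mu)$ whose norm $\|\cdot\|_*$ is at least $1/|F_k|$. By (3.2), (3.10) and (3.11), $|U(g)|$ is bounded by a constant with probability at least $9/10$ given $\mathcal G_k$.

Altogether, there is a constant $C_2$, depending on $\varepsilon$, such that with probability at least $1/2$ the event $\mathcal R_k$ holds and
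$$|U(g)|\le C_2,\qquad\min_{|\xi|\le C_2}|U(g+\xi)|\le\delta. \tag{4.9}$$

*A small ball estimate.* With probability at least $1/4$, the pair $(\omega_k,h^0)$ is such that $\mathcal R_k$ holds and (4.9) has probability at least $1/4$ over $g$. Fix such a pair. After rescaling the $g_i$ and enlarging $C_2$, we may write $U=a+\Xi g$ with $g$ standard Gaussian. Then
$$\tfrac14\exp(-C_2^2)\le\mathbb E\exp(-|U|^2)\le(1+\|\Xi\|_F^2)^{-1/2}.$$
So $\|\Xi\|_F$ is bounded, and by (4.9) so is $|a|$.

In the singular bases of $\Xi$, split $U$ into independent parts $U'$ and $U''$, where $U'$ corresponds to the singular values above $\delta/C_2$. By (4.9), $\mathbb P(|U''|\le2\delta)\ge1/4$. The Gaussian vector $U'$ has bounded dimension and bounded mean, and its covariance is bounded above and below. Hence $\mathbb P(|U'|\le\delta)$ is bounded below independently of $n$.

When both events occur, $|U|\le3\delta\le1/4$. Since $\Pi^{-1}(d)=d/(1-2\langle e_k,d\rangle/\rho)$, this gives $\sqrt n|d_k|\le6\delta\le\varepsilon$. □

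A direction of length $\varepsilon/\sqrt n$ is still too long for the argument of Lemma 2.5. The last phase closes this gap by estimating the Jacobian only on the span of the iterates. Put $\Lambda_k=\|(J_k|_{T_k})^+\|_F$. Let $\mathcal S\in\mathcal G_{k_3}$ be the event that
$$|F_{k_3}|\le n^{-10},\qquad\Lambda_{k_3}\le n,\qquad(B_{k_3-k_2})\text{ holds at }x_{k_3}.$$

**Lemma 4.4.** *There is $\pi_0>0$, depending only on $D$, such that $\mathbb P(\mathcal S)\ge\pi_0$.*

*Proof.* Let $T_k'=V_{k+1}\cap x_k^\perp=T_k\oplus\mathbb Ke$ and $\Lambda_k'=\|(J_k|_{T_k'})^+\|_F$. Then $|d_k|\le\Lambda_k'|F_k|$. The plane rotation taking $x_k$ to $x_{k+1}$ maps $T_k'$ onto $T_{k+1}$. On $\mathcal U$, corresponding singular values of $J_k|_{T_k'}$ and $J_{k+1}|_{T_{k+1}}$ therefore differ by at most $C\sqrt n|d_k|$. So on $\mathcal U$, a step with $t_k=1$ satisfies
$$r_{k+1}\le Cn|d_k|^2,\qquad\text{and}\qquad\Lambda_{k+1}\le2\Lambda_k'\ \text{ if }\ C\sqrt n|d_k|\Lambda_k'\le1. \tag{4.10}$$

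Put $\delta_j=\sqrt n|d_{k_2+j}|$, and assume the event of Lemma 4.3 with $\varepsilon\le1$. At $k=k_2$ we have $J_k(w-\mu\sqrt nd_k)=\hat J(w,\mu)$. Hence $\Lambda_{k_2}'\le(1+\delta_0)\|\hat J^+\|_F\le2$, outside the exponentially unlikely event where (3.4) fails.

Let $k=k_2+j<k_3$ with $j\ge1$, and let $y\in Y$ be a unit vector orthogonal to $J_kT_k$. Block inversion gives
$$\Lambda_k'\le\Lambda_k+\frac{1+|(J_k|_{T_k})^+z|}{|\langle y,z\rangle|}.$$
If $(B_j)$ holds at $x_k$, then (3.10) and (3.11) give a constant $C_3$ such that
$$1+2\Lambda_k'\le C_3^{\,j}(1+\Lambda_k) \tag{4.11}$$
with probability at least $1-4^{-j}$ given $\mathcal G_k$. The threshold used in (3.10) is of the form $C^{-j}$, which exceeds $1/N$ because $j=O(\log\log n)$. Thus, with conditional probability at least $2/3$, (4.11) holds at every such $k$ where $(B_j)$ holds.

On these events and $\mathcal U$, we claim that for a constant $C_4$ and all sufficiently small $\varepsilon$,
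$$\Lambda_{k_2+j}'\le C_4^{\,j^2},\qquad\delta_j\le C_4^{\,j^2}\delta_{j-1}^2,\qquad\delta_j\le(C_4^6\varepsilon)^{2^j}\qquad(j\ge1).$$
We argue by induction on $j$. For small $\varepsilon$, the bounds at earlier indices imply that the earlier steps are full, that they satisfy the condition in (4.10), and that $\sum_{i<j}\delta_i\le1/2$. For $l<k_2$ we have $\sqrt n\rho_{l,k_2}\ge1$, and so $\rho_{l,k_2+j}\ge\rho_{l,k_2}/2$. With (3.5), this gives $(B_j)$ at $x_{k_2+j}$. Now (4.10) and (4.11) give the first two bounds. The third follows from the second, since $\sum_jj^22^{-j}=6$.

Fix such an $\varepsilon$ with $C_4^6\varepsilon\le1/2$, and take $j=k_3-k_2$. The same argument gives $(B_j)$ at $x_{k_3}$. Since $2^j\ge\log^2n$, (4.10) gives $r_{k_3}\le C2^{-2^j}\le n^{-10}$ and $\Lambda_{k_3}\le2C_4^{\,j^2}\le n$. Therefore $\mathbb P(\mathcal S)\ge\frac23c_\varepsilon-o(1)$, and we take $\pi_0=c_\varepsilon/2$. □

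**Theorem 4.5.** *Let $\mathbb K=\mathbb R$ or $\mathbb C$, and let $D\ge2$. There are $\theta$, $K_*$, $\pi_0>0$ and $n_0$, depending only on $D$ and $\mathbb K$, with the following property. Let $n\ge n_0$, and let $h$ be the Gaussian system (1.2) with any degrees $2\le p_i\le D$. For any fixed unit starting vector and any $1\le\ell\le\log n$, the algorithm of Section 2 makes at most*
$$3\ell\sqrt n/\theta$$
*iterations, and returns an approximate zero of $h$ with probability at least*
$$1-(1-\pi_0)^\ell-2n^{-1/6}.$$

*Proof.* The iteration count follows from $k_3\le3\sqrt n/\theta$. For the probability estimate, imagine that all $\ell$ runs are carried out. The event $\mathcal S$ of one run belongs to the $\sigma$-field $\mathcal F_0$ of the next. By Lemma 4.4 and (4.1), the probability that $\mathcal S$ occurs in no run is at most $(1-\pi_0)^\ell+\ell\exp(-n/2)$.

Consider the first run in which $\mathcal S$ occurs, and let $k=k_3$. Apply (3.10) with $j=k_3-k_2$, $\varepsilon=1/N$, and a unit $y\in Y$ orthogonal to $J_kT_k$. Except with conditional probability $C^jN^{-1/5}\le n^{-1/6}$, we get $\|H^{-1}\|\le N^{3/2}$.

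With respect to $T_k\oplus V_k^\perp$ and $J_kT_k\oplus(J_kT_k)^\perp$, the map $J_k$ is block triangular, with diagonal blocks $J_k|_{T_k}$ and $H$. On $\mathcal U$, therefore,
$$\|J_k^{-1}\|\le\Lambda_k+(1+C\sqrt n\Lambda_k)\|H^{-1}\|\le Cn^3 .$$
So the test in Step 4 succeeds in this run at the latest. By Lemma 2.5, the point returned is an approximate zero. Adding the exceptional probabilities completes the proof. □

**Remark 4.6.** The constant $\pi_0$ given by the proof is very small, and we have not tracked the dependence of the constants on $D$. The theorem concerns the step lengths of Step 2. It makes no claim for the Armijo rule of [18], or for degrees that grow with $n$.
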